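# Volatile Betas and the Computational Cost of Factor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much computation is needed to select $q$ relevant factors out of $p$ in a continuous-time regression observed at $n$ dates. The factor covariance matrix is an unknown semimartingale. It may be singular, provided that the relevant set is identified. With constant betas, selection is NP-hard. We show that convex programming recovers the relevant set when each relevant beta has a Brownian shock of its own, orthogonal to the shocks of the covariance matrix. The volatility $s$ of these shocks must exceed $n^{-1/6}$ by a factor polynomial in $q$, $\log(np)$ and the model bounds. No irrepresentable or restricted eigenvalue condition is needed. The exponent is sharp in our model class, which allows $\ell_1$-bounded, finite-variation loadings on the remaining factors. At $s=n^{-1/6}$ exhaustive search still succeeds. However, when $q$ may grow like a small power of $n$, no polynomial-time algorithm succeeds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For large fixed $q$, time $n^{\Omega(q)}$ is necessary under the randomized exponential time hypothesis. For exactly sparse models, we prove the same hardness at $s=n^{-1/5}$.

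**JEL Classifications:** C14, C52, C55, C58, G12

**Keywords:** high-frequency regressions, time-varying betas, model selection, collinearity, computational thresholds

## 1 Introduction

Hundreds of factor portfolios are now observed at intraday frequencies (Aleti, 2023). They are built from the same stocks, often by sorting on closely related characteristics. The difficulty in finding the few factors that drive an asset is that combinations of the others can imitate them.

Kolokolov and Yu (2026) formulate this task as global model selection in a continuous-time regression: the betas are semimartingales, while the set of relevant factors stays fixed. They expand the betas in splines and establish an oracle property for a truncated $\ell_1$ group penalty. Their theorem treats a fixed number of relevant factors and a covariance matrix with bounded inverse. It concerns the global minimizer of a nonconvex criterion, whereas their algorithm performs a local search. This leaves open whether global selection can be carried out efficiently when the factors are strongly collinear. With constant betas it cannot, under standard complexity assumptions (Natarajan, 1995).

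One might expect unknown stochastic betas to make matters worse. We show that they can remove the obstacle, and we determine how much they must move to do so. A shock to the beta of factor $j$ shifts the vector of covariances between the asset and the factors along the $j$-th column of the factor covariance matrix. The shock is latent, and that matrix moves at the same time. We therefore search for weights on the time axis that cancel the movements of the matrix and turn the movements of the vector into its $j$-th column. This search is a convex program.

Let $\Lambda$ bound $q$, $\log(np)$, the characteristics of the processes and the inverse identification margins. Let $s$ be the volatility of the betas' own shocks, defined in Section 2. We prove three results.

1. If $s\ge\Lambda^Cn^{-1/6}$, where $C$ is an absolute constant, one convex program per factor recovers the relevant set with probability approaching one. Leverage effects, finite-variation jumps and singular covariance matrices are allowed. Both $q$ and $\log p$ may grow like small powers of $n$.

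2. At $s=n^{-1/6}$, selection remains statistically possible but is computationally hard under standard worst-case hypotheses. The hard models put small constant loadings on many other factors. For exactly sparse models we prove hardness at $s=n^{-1/5}$, and we leave the range between the two rates open.

3. If $q_0$ relevant betas lack such shocks, time $p^{q_0}(np)^{O(1)}$ suffices. Under the randomized exponential time hypothesis, the exponent must grow linearly in $q_0$.

These results relate to three strands of the literature. The first is high-frequency regression. Aït-Sahalia, Kalnina and Xiu (2020) develop inference for a given set of factors. Kim and Shin (2023) and Chen, Mykland and Zhang (2024) regularize local estimates in high dimensions. Zhu (2026) screens for the support at one instant, and obtains a superset of it under sparse eigenvalue and beta-min conditions. In these papers, and in Kolokolov and Yu (2026), the movement of the betas is a source of estimation error. Here it supplies the information used for selection. Our assumptions do not nest theirs: we allow much more collinearity, but require the betas to move.

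The second strand is joint sparse recovery. When a single known matrix multiplies many coefficient vectors that share a support and have full rank, the support can be read off the span of the observations. This is the MUSIC method of Schmidt (1986), adapted to sparse recovery by Feng and Bresler (1996). Davies and Eldar (2012), Kim, Lee and Ye (2012) and Lee, Bresler and Junge (2012) also treat deficient rank. We take two ideas from this work: that varying coefficients reveal their support, and that part of the support can be supplied when the rank is deficient. In our setting the matrix is unknown and may fluctuate far more than the coefficients, so there is no fixed span to estimate. These fluctuations produce the exponent $1/6$.

The third strand concerns the complexity of sparse regression. Lower bounds for static models include Natarajan (1995), Zhang, Wainwright and Jordan (2014), Gupte and Vaikuntanathan (2021), Gao and Aragam (2025), and Lin, Mirrokni and Woodruff (2026). Chandrasekaran, Meka and Stavropoulos (2025) obtain efficient prediction for arbitrary designs when the support is random. Our positive result concerns exact recovery of an arbitrary support. Our lower bound starts from an exact cover reduction like Natarajan's. The new step is to hide the beta shocks of the relevant factors by building imitations of them from the covariance dynamics of the others.

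Section 2 introduces the model. Section 3 presents the method and the theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2 Continuous-Time Regression Model

On a filtered probability space, consider

$$
Y_t=Y_0+\int_0^t\beta_{\tau-}^\top dX^c_\tau+\sum_{\tau\le t}(\beta^J_{\tau-})^\top\Delta X_\tau+Z_t,\qquad 0\le t\le1 .
$$

Here $X=(X_1,\dots,X_p)^\top$ and $Z$ are Itô semimartingales with summable jumps. Their continuous parts satisfy $\langle X^c,Z^c\rangle=0$. Let $c_t$ be the spot covariance matrix of $X$, so that

$$g_t=c_t\beta_t$$

is the vector of spot covariances between $X$ and $Y$. We observe $X$ and $Y$ at the times $i/n$, and we treat $Y$ as coordinate $0$ of $X$ when convenient. The target is a deterministic set $S\subseteq\{1,\dots,p\}$ of $q\ge1$ relevant factors.

The model may depend on $n$. We express all bounds through one number

$$\Lambda\ge\max\{q,\log(np),20\},$$

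and require them only on an event $\Omega_0$.

We write semimartingales as $F=F_0+F^{\mathrm M}+F^{\mathrm V}$. The part $F^{\mathrm M}$ is a continuous local martingale, and $F^{\mathrm V}$ is adapted and càdlàg with finite total variation $\mathrm{TV}(F^{\mathrm V})$. We call $F$ *regular* if, on $\Omega_0$,

$$\sup_t|F_t|\le\Lambda,\qquad d\langle F^{\mathrm M}\rangle_t\le\Lambda^2dt,\qquad \mathrm{TV}(F^{\mathrm V})\le\Lambda .$$

**Assumption 1.** The following hold on $\Omega_0$.

- (i) Each of $Y,X_1,\dots,X_p$ is the sum of a drift, a continuous local martingale and its jumps. The drift rate and the spot variance are bounded by $\Lambda$. The jump compensator $\nu_t(dx)\,dt$ satisfies $\int(|x|\wedge1)\nu_t(dx)\le\Lambda$.
- (ii) Every $c_{kl}$, and every $\beta_j$ with $j\in S$, is regular.
- (iii) The other betas are adapted, càdlàg and of finite variation, with $\sum_{l\notin S}\big(|\beta_{l,0}|+\mathrm{TV}(\beta_l)\big)\le\Lambda$.
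- (iv) $c_{SS,t}\succeq\Lambda^{-1}I$ for all $t$.

We call the model *exactly sparse* if $\beta_l\equiv0$ for all $l\notin S$. Condition (iv) involves only the relevant factors, so $c_t$ itself may be singular.

To describe identification, define

$$
d_j=\int_0^1\big(c_{jj}-c_{jS}c_{SS}^{-1}c_{Sj}\big)_t\,dt,\qquad
R(A)=\int_0^1\min_{\operatorname{supp}b\subseteq A}(\beta_t-b)^\top c_t(\beta_t-b)\,dt .
$$

Thus $d_j$ is the variance of factor $j$ left after dynamic hedging with the relevant factors. The quantity $R(A)$ is the systematic variance of $Y$ that the factors in $A$ leave unexplained.

**Assumption 2.** On $\Omega_0$:

- (i) $d_j\ge1/\Lambda$ for all $j\notin S$;
- (ii) $R(A)\ge R(S)+1/\Lambda$ for all $A\ne S$ with $|A|=q$.

Some condition like (i) is unavoidable: if $d_j=0$, exposure can be moved between $j$ and $S$ without changing the continuous martingale part of $Y$. Condition (ii) makes $S$ the best subset of its size. It plays the role of the separation condition in Shen, Pan and Zhu (2012).

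We now define the notion of beta risk that matters for selection. Let $T\subseteq S$ and $j\in S\setminus T$. We say that $\beta_j$ has an *own shock of size $s$ given $T$* if there is a continuous local martingale $N_j$ such that, on $\Omega_0$,

$$
d\langle N_j\rangle_t\le dt,\qquad
\langle N_j,c_{kl}^{\mathrm M}\rangle=0\ \text{ for all }k,l,\qquad
\langle N_j,\beta_l^{\mathrm M}\rangle_t=st\,\mathbf 1_{\{l=j\}}\ \text{ for }l\in S\setminus T. \tag{1}
$$

Rescaling $N_j$ shows that an own shock of size $s$ gives one of every smaller size.

**Assumption 3.** There is a set $T\subseteq S$ with $|T|=q_0$ such that each $\beta_j$, $j\in S\setminus T$, has an own shock of size $s$ given $T$.

The leading case is $q_0=0$. It holds whenever

$$d\beta_S^{\mathrm M}=\Sigma_t^{1/2}dB_t+dM_t,\qquad \Sigma_t\succeq s^2I,$$

where $B$ is a Brownian motion orthogonal to $c^{\mathrm M}$ and to the local martingale $M$. To see this, take $N=s\int\Sigma^{-1/2}dB$. The betas may therefore be correlated with each other, with $c$ and with prices. The Ornstein–Uhlenbeck betas in the simulations of Kolokolov and Yu (2026) have own shocks of size $0.1$.

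We write $\mathcal P(\Lambda,q,q_0,s)$ for the class of models that satisfy Assumptions 1–3 with $\mathbb P(\Omega_0)\ge1-1/n$.

**Example.** Let $W_1,W_2,W_3$ be independent Brownian motions. Put $X_1=W_1$, $X_2=W_2$ and $X_{3},X_4=(2W_1+2W_2\pm W_3)/3$. Consider an exactly sparse model with $S=\{1,2\}$, so that $d_3=d_4=1/9$.

The coefficient path $(\beta_1-1,\beta_2-1,\frac34,\frac34)$ reproduces $Y$ exactly. If $\|\beta_j-1\|_{L^2}<1/8$ for $j=1,2$, it has a smaller sum of $L^2$ norms than the true path. The group LASSO criterion then prefers it to the truth, even with continuous observation. The method below recovers $S$ in this example when $\beta_1$ and $\beta_2$ are regular and have own shocks of any fixed positive size.

## 3 Selection Method and Theoretical Results

Section 3.1 defines a score for each factor, and Section 3.2 bounds it. Section 3.3 derives exact selection, and Section 3.4 gives the computational lower bounds. Section 3.5 discusses implementation.

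### 3.1 Selection Method

Suppose for the moment that $q_0=0$. By Itô's formula and (1),

$$d\langle N_j,c^{\mathrm M}\rangle=0,\qquad d\langle N_j,g^{\mathrm M}\rangle=s\,c_te_j\,dt ,$$

where $e_j$ is the $j$-th unit vector. Weighting increments by $dN_j$ thus cancels those of $c$ and maps those of $g$ to column $j$ of $c$. Conversely, weights that cancel $dc$ leave only the term $c\,d\beta$ in $dg$. The martingale part of this term lies in the span of the relevant columns. Since $N_j$ is unobserved, we optimize over the weights.

Let $K$ be the smallest power of two with $K\ge n^{1/3}$, and put $h=\lfloor n/(K+1)\rfloor/n\asymp n^{-1/3}$. Block $m\in\{0,\dots,K\}$ is the interval $(mh,(m+1)h]$.

To control jumps, we use a clipped version of the thresholding of Mancini (2009). Let $x_{k,i}$ be the $i$-th increment of coordinate $k$, clipped to $[-u_n,u_n]$ with $u_n=\Lambda^2n^{-1/2}$. Define

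$$
\widehat c_{kl,m}=\frac1h\sum_{i\in\text{block }m}x_{k,i}x_{l,i},\qquad
\widehat g_{k,m}=\frac1h\sum_{i\in\text{block }m}x_{k,i}x_{0,i}.
$$

For a sequence indexed by blocks, write $D_mf=f_m-f_{m-1}$. Let $\mathcal D$ be the family of all dyadic subintervals of $\{1,\dots,K\}$, from the singletons to the whole set. For $x\in\mathbb R^K$, put

$$\|x\|_-^2=\sum_{I\in\mathcal D}\Big(\sum_{m\in I}x_m\Big)^2 .$$

Let $T$ be a set of factors accepted in advance; in the leading case it is empty. For $j\notin T$, the *score* $\widehat a_j(T)$ is the largest $a\in[-1,1]$ for which there are $w\in[-1,1]^K$ and $z\in[-1,1]^{T\times K}$ such that

$$
\big\|(w_mD_m\widehat c_{kl})_{m\le K}\big\|_-\le\lambda\qquad\text{for all }1\le k,l\le p, \tag{2}
$$

$$
\Big\|\Big(w_mD_m\widehat g_k-\sqrt h\,\big(a\,\widehat c_{kj,m}+\textstyle\sum_{l\in T}z_{l,m}\widehat c_{kl,m}\big)\Big)_{m\le K}\Big\|_-\le\lambda\qquad\text{for all }1\le k\le p. \tag{3}
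$$

This is a second-order cone program. The origin is feasible, so $\widehat a_j(T)\ge0$.

### 3.2 Bounds for the Scores

**Theorem 1.** *There are absolute constants $C_0,C_1,n_0$ with the following property. Suppose that Assumption 1 holds, $n\ge n_0$ and $\lambda=\Lambda^{C_0}$. Fix $T\subseteq S$. Then, with probability at least $\mathbb P(\Omega_0)-1/n$:*

- *(i) $d_j\,\widehat a_j(T)\le\Lambda^{C_1}n^{-1/6}$ for every $j\notin S$;*
- *(ii) $\widehat a_j(T)\ge 2s/(3\Lambda)$ for every $j\in S\setminus T$ whose beta has an own shock of size $s$ given $T$.*

Neither part restricts the dependence among the irrelevant factors. Part (i) does not require the betas to move. Under Assumption 2(i), a lack of own shocks can therefore cause omissions, but not false discoveries.

### 3.3 Model Selection

Put

$$\widehat S(T)=T\cup\big\{j\notin T:\ \widehat a_j(T)>2\Lambda^{C_1+1}n^{-1/6}\big\}.$$

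If $q_0=0$, the selected set is $\widehat S=\widehat S(\varnothing)$.

If $q_0>0$, we compute $\widehat S(T)$ for every $T$ of size $q_0$ and keep the sets of size $q$. Among them, $\widehat S$ is the one that minimizes

$$
\widehat R(A)=h\sum_{m=1}^K\ \min_{\operatorname{supp}b\subseteq A,\ \|b\|_\infty\le\Lambda}\big(b^\top\widehat c_mb-2b^\top\widehat g_m\big).
$$

If no set is kept, we put $\widehat S=\varnothing$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $n\ge n_0$, $\Lambda^C\le n^{1/6}$ and $s\ge\Lambda^Cn^{-1/6}$. Then every model in $\mathcal P(\Lambda,q,q_0,s)$ satisfies*

$$\mathbb P(\widehat S=S)\ge1-2/n,$$

*and the procedure runs in time $p^{q_0}(np)^{O(1)}$. If $q_0=0$, neither Assumption 2(ii) nor knowledge of $q$ is needed. If $q_0=q$, the condition on $s$ is not needed.*

For $q_0=0$, the running time is a fixed polynomial, whatever the value of $q$. For $q_0=q$, the procedure is exhaustive search.

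The oracle property follows. Any estimator refitted on $\widehat S$ agrees with its version based on $S$ with probability approaching one, and so it has the same limit theory. For example, in an exactly sparse model with fixed $q$, the feasible central limit theorem of Aït-Sahalia, Kalnina and Xiu (2020) holds after selection whenever it holds for the true factors.

### 3.4 Computational Lower Bounds

An algorithm may be randomized. It receives $n$, the parameters of the class, and the increments rounded to multiples of $n^{-\kappa}$, where $\kappa\ge1$ is any fixed number. We say that it *succeeds* on a class if, for all large $n$, it returns $S$ with probability at least $1/2$ under every model in the class with $p\le n^3$.

The *randomized exponential time hypothesis* states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

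**Theorem 3.** *Consider any one of the following classes:*

- *(a) $\mathcal P(\Lambda,q,0,n^{-1/6})$;*
- *(b) the exactly sparse models in $\mathcal P(\Lambda,q,0,n^{-1/5})$ with constant $c$;*
- *(c) the exactly sparse models in $\mathcal P(\Lambda,q,q,0)$ with $d\langle\beta_S^{\mathrm M}\rangle_t\succeq I\,dt$ on $\Omega_0$.*

*Then the following hold.*

- *(i) Let $\Lambda=n^\varepsilon$ for any fixed $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm succeeds on the union of the class over $q\le\Lambda$.*
- *(ii) Let $\Lambda=(\log n)^7$, and assume the randomized exponential time hypothesis. There are $\alpha>0$ and $q_*$ such that, for each fixed $q\ge q_*$, no algorithm with running time $O(n^{\alpha q})$ succeeds on the class. Moreover, for fixed $q\ge q_0\ge q_*$, no algorithm with running time $O(n^{\alpha q_0})$ succeeds on $\mathcal P(\Lambda,q,q_0,1)$.*

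Theorem 2 with $q_0=q$ shows that exhaustive search succeeds on all these classes, provided that $\varepsilon\le1/(6C)$ in part (i). The obstruction is thus computational.

Together, Theorems 2 and 3 locate the threshold. Take a large fixed $q$, $p\le n^3$ and $\Lambda=(\log n)^7$. Under the hypothesis in part (ii), the time needed for selection on $\mathcal P(\Lambda,q,0,s)$ is

$$
n^{O(1)}\quad\text{if }s\ge n^{-1/6}(\log n)^{7C},\qquad\qquad n^{\Theta(q)}\quad\text{if }s\le n^{-1/6}.
$$

Case (c) shows that orthogonality to $c$ cannot be dropped from (1). Highly volatile betas need not help when their shocks are spanned by those of the covariance matrix.

The exponent can be understood as follows. The data resolve about $s\sqrt n$ features of a Brownian path with volatility $s$. A unit $\ell_1$ budget pays for $s^{-2}$ irrelevant factors with loading $s^2$ each, and their covariance shocks add up to a path with volatility $s$. When $s^{-2}$ exceeds $s\sqrt n$, there are so many ways to choose these factors that the sum cannot be distinguished from an own shock. The two quantities are equal at $s=n^{-1/6}$.

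### 3.5 Practical Implementation

For $q_0=0$, each program has $K+1\asymp n^{1/3}$ variables and $O(p^2)$ cone constraints. The only tuning input is an upper bound $\Lambda$.

The feasible set lies in a cube and contains a ball of inverse-polynomial radius around the origin. The ellipsoid method therefore computes each score to accuracy $1/n$ in polynomial time. The same holds for $\widehat R(A)$, because $\widehat c_m$ is positive semidefinite. The proofs tolerate these errors, as well as the rounding in Section 3.4.

The powers of $\Lambda$ in the theorems are not optimized. Our results identify the exponent of $n$, and we make no claim about performance at the sample sizes in current use.

## 4 Conclusions

When factors are collinear, the cost of global model selection depends on how the betas move. Own shocks above $n^{-1/6}$, up to a power of $\Lambda$, reduce the problem to convex programming. At that level or below, selection over the same model class is computationally hard under standard hypotheses, although the relevant factors can still be found by exhaustive search. Under exact sparsity the threshold lies between $n^{-1/5}$ and $n^{-1/6}$, and its location remains open.

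## Appendix A Proofs

**Notation.** We write $x\lesssim y$ if $x\le\Lambda^{C'}y$ for some absolute constant $C'$. Numerical constants, $q$ and $\log n$ are all $\lesssim1$. We take $n$ larger than an absolute constant, so that $1-h\le(K+1)h\le1$. The average of a process $F$ over block $m$ is denoted by $\bar F_m$.

**Localization.** We use two standard exponential inequalities. For a continuous local martingale $M$ starting at zero and a constant $v>0$,

$$
\mathbb P\Big(\sup_t|M_t|>\Lambda\sqrt v,\ \langle M\rangle_1\le v\Big)\le2e^{-\Lambda^2/2}. \tag{A.1}
$$

For a jump measure $\mu$ with compensator $\nu=\nu_t(dx)dt$ and a deterministic function $0\le f\le1$,

$$
\mathbb P\Big(\int f\,d\mu>2\int f\,d\nu+\Lambda^2\Big)\le e^{-\Lambda^2}. \tag{A.2}
$$

The second follows from the supermartingale $\exp\big(\int f\,d\mu-\int(e^f-1)\,d\nu\big)$.

In Sections A.1–A.3 these inequalities are applied $O(np^3)$ times, and each right-hand side is at most $2(np)^{-10}$. We remove all the exceptional events from $\Omega_0$ and argue on what remains. This event has probability at least $\mathbb P(\Omega_0)-1/n$.

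### A.1 Properties of B-Splines and Multiscale Norms

For $1\le m\le K$, let $\phi_m(t)=(1-|t-mh|/h)_+$ be the linear B-spline centered at $mh$. Then $\sum_m\phi_m\le1$, $\int\phi_m\,dt=h$ and $\int\phi_m^2\,dt=2h/3$. Integration by parts gives, for any semimartingale $F$,

$$D_m\bar F=\int\phi_m\,dF. \tag{A.3}$$

Let $\mathcal J$ consist of the time intervals $[h\min I,h\max I]$, $I\in\mathcal D$, and $[(m-1)h,(m+1)h]$, $1\le m\le K$. Each time point lies in at most $\log_2K+4$ of them. Define

$$\|f\|_+=\sup_t|f_t|+\Big(\sum_{J\in\mathcal J}(\operatorname{osc}_Jf)^2\Big)^{1/2},$$

where $\operatorname{osc}_Jf=\sup_Jf-\inf_Jf$. Write $\omega_m(f)$ for the oscillation of $f$ on $[(m-1)h,(m+1)h]$. Then

$$
\sum_m\omega_m(f)^2\le\|f\|_+^2,\qquad \sqrt h\sum_m\omega_m(f)\le\|f\|_+ . \tag{A.4}
$$

**Lemma A.1.** *For $x\in\mathbb R^K$ and bounded functions $f,f'$,*

$$
\|x\|_-\lesssim\|x\|_1,\qquad \|ff'\|_+\le\|f\|_+\|f'\|_+,\qquad \Big|\sum_mx_mf_{mh}\Big|\le\|x\|_-\|f\|_+ .
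$$

*Proof.* Each of the $\log_2K+1$ dyadic levels contributes at most $\|x\|_1^2$ to $\|x\|_-^2$. This gives the first claim. The second follows from $\operatorname{osc}(ff')\le\sup|f|\operatorname{osc}f'+\sup|f'|\operatorname{osc}f$.

For the third, put $\alpha_I=f_h$ if $I$ is the root. Otherwise put $\alpha_I=f_{h\min I}-f_{h\min I'}$, where $I'$ is the parent of $I$. By telescoping, $f_{mh}=\sum_{I\ni m}\alpha_I$. Left children have $\alpha_I=0$. For a right child, $|\alpha_I|$ is at most the oscillation on the parent's time interval. Hence $\sum_I\alpha_I^2\le\|f\|_+^2$. Now apply the Cauchy–Schwarz inequality to $\sum_I\alpha_I\sum_{m\in I}x_m$. ∎

**Lemma A.2.** *We have $\max_{k,l}\|c_{kl}\|_+\lesssim1$, $\sum_l\|\beta_l\|_+\lesssim1$ and $\max_k\|g_k\|_+\lesssim1$.*

*Proof.* Let $F$ be regular. By (A.1), $\operatorname{osc}_JF^{\mathrm M}\lesssim|J|^{1/2}$ for every $J\in\mathcal J$. The overlap bound for $\mathcal J$ gives $\sum_J|J|\lesssim1$ and $\sum_J\operatorname{osc}_JF^{\mathrm V}\lesssim\mathrm{TV}(F^{\mathrm V})$. Hence $\|F\|_+\lesssim1$.

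In the same way, $\|\beta_l\|_+\lesssim|\beta_{l,0}|+\mathrm{TV}(\beta_l)$ for $l\notin S$. Finally, $\|g_k\|_+\le\sum_l\|c_{kl}\|_+\|\beta_l\|_+$. ∎

### A.2 Proof of Theorem 1

We first bound the sampling error. We then show that a latent martingale supplies suitable weights.

**Lemma A.3.** *For all $k,l,m$, we have $|\widehat c_{kl,m}-\bar c_{kl,m}|+|\widehat g_{k,m}-\bar g_{k,m}|\lesssim h$.*

*Proof.* For $0\le k\le p$, let $\xi_{k,i}$ be the $i$-th increment of the continuous martingale part of coordinate $k$. By (A.1), this increment and its running value within the sampling interval are at most $u_n$ in absolute value. Clipping is 1-Lipschitz and fixes $\xi_{k,i}$. Therefore

$$|x_{k,i}-\xi_{k,i}|\le\frac{2\Lambda}n+\sum_{(i-1)/n<t\le i/n}\big(|\Delta X_{k,t}|\wedge2u_n\big),$$

where the first term covers the drift and any rounding error.

Apply (A.2) on one block with $f=(|x|\wedge2u_n)/(2u_n)$. Since $|x|\wedge2u_n\lesssim|x|\wedge1$, the sum of the right-hand sides over the block is $\lesssim h+u_n\lesssim h$. Hence

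$$\Big|\sum_{i\in\text{block }m}(x_{k,i}x_{l,i}-\xi_{k,i}\xi_{l,i})\Big|\lesssim u_nh .$$

By Itô's formula, $\sum_i\xi_{k,i}\xi_{l,i}$ differs from the integrated covariance over the block by a martingale with quadratic variation $\lesssim u_n^2h$. By (A.1), this difference is $\lesssim u_n\sqrt h$. Divide by $h$ and use $u_n\lesssim h^{3/2}$. ∎

**Lemma A.4.** *Let $N$ be a continuous local martingale and $F$ a semimartingale. Suppose that $d\langle N\rangle\le dt$, $d\langle F^{\mathrm M}\rangle\lesssim dt$ and $\mathrm{TV}(F^{\mathrm V})\lesssim1$ on $\Omega_0$. Put $w_m=(\Lambda\sqrt h)^{-1}\int\phi_m\,dN$. Outside $O(K)$ events of the form (A.1), we have $\max_m|w_m|\le1$ and*

$$
\Big\|\Big(w_mD_m\bar F-\frac1{\Lambda\sqrt h}\int\phi_m^2\,d\langle N,F^{\mathrm M}\rangle\Big)_m\Big\|_-\lesssim1 .
$$

*Proof.* Put $P_{m,t}=\int_0^t\phi_m\,dN$ and $Q_{m,t}=\int_0^t\phi_m\,dF^{\mathrm M}$. By (A.1), $\sup_t|P_{m,t}|\le\Lambda\sqrt h$ and $\sup_t|Q_{m,t}|\lesssim\sqrt h$. In particular, $|w_m|\le1$. By (A.3), the contribution of $F^{\mathrm V}$ then has $\ell_1$ norm at most $\mathrm{TV}(F^{\mathrm V})$.

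For the martingale part, Itô's formula gives, for $I\in\mathcal D$,

$$
\sum_{m\in I}\Big(P_{m,1}Q_{m,1}-\int\phi_m^2\,d\langle N,F^{\mathrm M}\rangle\Big)
=\int\sum_{m\in I}\phi_mP_m\,dF^{\mathrm M}+\int\sum_{m\in I}\phi_mQ_m\,dN .
$$

The right-hand side has quadratic variation $\lesssim h\int(\sum_{m\in I}\phi_m)^2dt\le h^2|I|$. By (A.1), its square is $\lesssim h^2|I|$. The sum of these bounds over $\mathcal D$ is $\lesssim h$. Taking the square root and dividing by $\Lambda\sqrt h$ completes the proof. ∎

**Relevant factors.** Let $N=N_j$ satisfy (1), and take $w$ from Lemma A.4.

Apply that lemma to $F=c_{kl}$, for which the covariation vanishes. By Lemma A.3, replacing $\bar c$ with $\widehat c$ changes the vector by $\lesssim Kh\le1$ in $\ell_1$ norm. Hence the left-hand side of (2) is $\lesssim1$.

Next consider $F=g_k$. By the product rule,

$$dg_k^{\mathrm M}=\sum_l\beta_{l,t-}\,dc_{kl}^{\mathrm M}+\sum_{l\in S}c_{kl,t-}\,d\beta_l^{\mathrm M},$$

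$$dg_k^{\mathrm V}=\sum_l\big(\beta_{l,t-}\,dc_{kl}^{\mathrm V}+c_{kl,t-}\,d\beta_l^{\mathrm V}+d[c_{kl},\beta_l]\big).$$

Assumption 1 gives $\sum_l\big(\sup|\beta_l|+\mathrm{TV}(\beta_l^{\mathrm V})\big)\lesssim1$. The continuous part of $[c_{kl},\beta_l]$ has variation at most $\Lambda^2\mathbf 1_{\{l\in S\}}$, and its jump part has variation at most $2\Lambda\,\mathrm{TV}(\beta_l^{\mathrm V})$. Thus Lemma A.4 applies to $g_k$.

By (1),

$$d\langle N,g_k^{\mathrm M}\rangle=\sum_{l\in T\cup\{j\}}c_{kl}\,\rho_l\,dt,\qquad \rho_l=\frac{d\langle N,\beta_l^{\mathrm M}\rangle}{dt}.$$

Here $\rho_j=s$, and $|\rho_l|\le\Lambda$ by the Kunita–Watanabe inequality. For $l\in T\cup\{j\}$, define

$$z_{l,m}=\frac1{\Lambda h}\int\phi_m^2\rho_l\,dt\in[-1,1].$$

Then $z_{j,m}$ equals $a:=2s/(3\Lambda)$ for every $m$. By Lemma A.3,

$$
\Big|\frac1{\Lambda\sqrt h}\int\phi_m^2c_{kl}\rho_l\,dt-\sqrt h\,z_{l,m}\widehat c_{kl,m}\Big|\lesssim\sqrt h\,\big(\omega_m(c_{kl})+h\big).
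$$

By (A.4) and Lemma A.2, the sum of these errors over $m$ and $l\in T\cup\{j\}$ is $\lesssim1$. Replacing $\bar g$ with $\widehat g$ also costs $\lesssim1$. Hence the left-hand side of (3) is $\lesssim1$.

For a sufficiently large absolute constant $C_0$, the point $(a,w,z)$ is therefore feasible. This proves part (ii). From now on $C_0$ is fixed, so that $\lambda\lesssim1$.

**Irrelevant factors.** Fix $j\notin S$ and any feasible $(a,w,z)$ with $a\ge0$. The argument is pathwise, so the weights may depend on the entire sample.

Define the hedged portfolio $v_t\in\mathbb R^p$ by $v_{j,t}=1$, $v_{S,t}=-c_{SS,t}^{-1}c_{Sj,t}$, and zero elsewhere. Then

$$
v_t^\top c_te_l=0\quad(l\in S),\qquad \int_0^1v_t^\top c_te_j\,dt=d_j. \tag{A.5}
$$

Assumption 1 gives $\|v_t\|_1\lesssim1$. Moreover,

$$v_{S,t}-v_{S,t'}=-c_{SS,t}^{-1}\big[(c_t-c_{t'})v_{t'}\big]_S .$$

This identity involves at most $q(q+1)$ entries of $c$, so Lemma A.2 yields $\sum_k\|v_k\|_+\lesssim1$. We evaluate

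$$H=\sum_mw_m\,v_{mh}^\top D_m\widehat g$$

in two ways.

*First evaluation.* Regard $z_m$ as a vector in $\mathbb R^p$ supported on $T$. By (3) and Lemma A.1,

$$\Big|H-\sqrt h\sum_mv_{mh}^\top\widehat c_m(ae_j+z_m)\Big|\le\lambda\sum_k\|v_k\|_+\lesssim1 .$$

Replacing $\widehat c_m$ with $c_{mh}$ costs

$$\lesssim\sqrt h\sum_m\sum_{k,l\in S\cup\{j\}}\big(h+\omega_m(c_{kl})\big)\lesssim1 .$$

After this replacement the term in $z_m$ vanishes by (A.5), because $T\subseteq S$. Also $\|v^\top ce_j\|_+\lesssim1$. By (A.4), the Riemann sum $h\sum_mv_{mh}^\top c_{mh}e_j$ therefore differs from $d_j$ by $\lesssim\sqrt h$. Hence

$$\big|H-a\,d_j/\sqrt h\big|\lesssim1. \tag{A.6}$$

*Second evaluation.* Replacing $\widehat g$ with $\bar g$ changes $H$ by $\lesssim1$. Expanding $c_t\beta_t$ around $t=mh$ gives

$$
D_m\bar g=(D_m\bar c)\beta_{mh}+c_{mh}D_m\bar\beta+\epsilon_m,\qquad |\epsilon_{k,m}|\le2\sum_l\omega_m(c_{kl})\omega_m(\beta_l).
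$$

We bound the three contributions to $H$ in turn.

- In the first term, we may replace $\bar c$ with $\widehat c$ at a cost $\lesssim1$. By (2) and Lemma A.1, what remains is at most $\lambda\sum_{k,l}\|v_k\|_+\|\beta_l\|_+\lesssim1$ in absolute value.
- In the second term, (A.5) removes the coordinates in $S$. By (A.3), the other coordinates contribute $\lesssim\sum_{l\notin S}\mathrm{TV}(\beta_l)\lesssim1$.
- For the third term, (A.4) gives $\sum_m|\epsilon_{k,m}|\le2\sum_l\|c_{kl}\|_+\|\beta_l\|_+\lesssim1$ for each $k\in S\cup\{j\}$.

Thus $|H|\lesssim1$. Together with (A.6), this gives $a\,d_j\lesssim\sqrt h\le n^{-1/6}$, which proves part (i). ∎

### A.3 Proof of Theorem 2

Let $T$ be the set in Assumption 3, and take $C\ge C_1+3$. We work on the event used in the proof of Theorem 1, which has probability at least $1-2/n$.

By Assumption 2(i), every $j\notin S$ has score at most $\Lambda^{C_1+1}n^{-1/6}$. Every $j\in S\setminus T$ has score at least $\frac23\Lambda^{C_1+2}n^{-1/6}$. Hence $\widehat S(T)=S$, even if the scores are computed with error $1/n$. This settles the case $q_0=0$.

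For $q_0>0$, it remains to show that $S$ is the unique minimizer of $\widehat R$ among sets of size $q$. Put

$$
R^*(A)=\int_0^1\min_{\operatorname{supp}b\subseteq A,\ \|b\|_\infty\le\Lambda}\big(b^\top c_tb-2b^\top g_t\big)\,dt .
$$

Let $t$ lie in block $m\ge1$. Uniformly in $b$, the objectives in $R^*(A)$ and $\widehat R(A)$ differ by

$$\lesssim h+\sum_{k,l\in A}\big(\omega_m(c_{kl})+\omega_m(g_k)\big).$$

The remaining times have measure at most $2h$. By (A.4) and Lemma A.2, $|\widehat R(A)-R^*(A)|\lesssim\sqrt h$ simultaneously for all $A$ of size $q$.

Clearly $R^*(A)\ge R(A)-\int\beta^\top c\beta\,dt$. Equality holds for $A=S$, because the unconstrained minimizer $b=c_{SS}^{-1}g_S$ satisfies, for almost every $t$,

$$\|b\|_2^2\le\Lambda\,b^\top c_{SS}b\le\Lambda\,\beta^\top c\beta\le\Lambda^2 .$$

Assumption 2(ii) now gives $R^*(A)\ge R^*(S)+1/\Lambda$ for $A\ne S$. If $C$ is large enough, the condition $\Lambda^C\le n^{1/6}$ makes the estimation and numerical errors together smaller than $1/(3\Lambda)$. Hence $\widehat S=S$.

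There are at most $p^{q_0}$ choices of $T$, and each requires polynomial time by Section 3.5. ∎

### A.4 Proof of Theorem 3

We encode the solution of a satisfiability problem as the set $S$. We then show that the data can be simulated, up to a vanishing error in total variation, without knowing the solution.

**Complexity results used.** Consider the task of finding the satisfying assignment of a 3-CNF formula with $M$ clauses, given that there is exactly one.

A randomized polynomial-time algorithm for this task implies $\mathrm{NP}\subseteq\mathrm{BPP}$ (Valiant and Vazirani, 1986).

Under the randomized exponential time hypothesis, there is $\delta>0$ such that the task cannot be done in randomized time $O(2^{\delta M})$. This follows from two results.

- Calabro et al. (2008) show that the hypothesis implies its analogue for 3-CNF formulas with at most one satisfying assignment.
- Impagliazzo, Paturi and Zane (2001) show that, for each $\eta>0$, a 3-CNF formula on $N$ variables is a disjunction of at most $2^{\eta N}$ 3-CNF formulas on the same variables, each with $O_\eta(N)$ clauses. These can be found in time $2^{\eta N}N^{O(1)}$. Each of them has at most one solution if the original formula does.

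#### Step 1: A covering problem

Split the clauses into $q\le M$ nonempty groups of at most $\lceil M/q\rceil$ clauses. For each pair of groups $i<i'$ and each variable $x$ that they share, create two points labelled $0$ and $1$.

For each group, and each assignment $\sigma$ of its variables that satisfies its clauses, form a set as follows. From each pair of points involving the group, take the point $\sigma(x)$ if the group has the smaller index, and the point $1-\sigma(x)$ otherwise. Then give each group at least two private points, which belong to all of its sets. Choose their numbers so that all sets have the same size, which can be taken to be at most $8M$. Discard duplicate sets.

The universe has $r\le8qM$ points. There are at most $q\,8^{\lceil M/q\rceil}$ sets, each of size $r/q\ge2$.

A cover by $q$ sets must be a partition. The private points force it to contain one set from each group. The shared points force the corresponding assignments to agree. Conversely, the satisfying assignment gives a cover. Hence there is exactly one cover by $q$ sets. We call it $S$, and it determines the satisfying assignment.

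From now on, suppose that $n$ is large, that $r\le n^{1/100}$, and that there are at most $n$ sets. Put $\varrho=r\log n$, and suppose that $\Lambda\ge\varrho^3$.

#### Step 2: The models

All Brownian motions introduced below are standard and independent unless stated otherwise. Let $W$ be an $r$-dimensional Brownian motion, and let $Z$ be a scalar one. For each set $E$, let $b_E\in\mathbb R^r$ be its indicator vector, scaled to unit length.

The vectors $b_E$, $E\in S$, are orthonormal. Call them $b_1,\dots,b_q$, and extend them to an orthonormal basis $b_1,\dots,b_r$. The vector

$$y=b_1+\dots+b_q=\sqrt{q/r}\,(1,\dots,1)^\top$$

does not depend on $S$.

*Class (a).* Put $s=n^{-1/6}$ and $L=\lceil\varrho\,n^{1/3}\rceil$. Take further Brownian motions $W_0$ and $G_{i,k,l}$, for $i\le r$, $k\le L$ and $l\le n^2$. The factors are

$$
X_E=b_E^\top W,\qquad W_0,\qquad X_{u,i,k,l}=W_0+\int G_{i,k,l}\,dW_u\quad(1\le u\le r).
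$$

There are at most $n+1+r^2Ln^2\le n^3$ of them.

Let $B_1,\dots,B_q$ be new Brownian motions. For $i>q$, fix indices $l(i,k)\le n^2$ and set

$$B_i=L^{-1/2}\sum_{k\le L}G_{i,k,l(i,k)}. \tag{A.7}$$

Define

$$Y=\int\Big(y+s\sum_{i\le r}B_ib_i\Big)^\top dW+Z. \tag{A.8}$$

This is a regression on the factors above. The relevant betas are $1+sB_i$, $i\le q$, and they have own shocks of size $s$ with $N_i=B_i$. For $i>q$, the factor $X_{u,i,k,l(i,k)}$ has the constant beta $sL^{-1/2}b_{i,u}$. The beta of $W_0$ is minus the sum of these constants, and all other betas vanish. The betas outside $S$ have $\ell_1$ norm at most $2s\sqrt L\,r^{3/2}\le4\varrho^2$.

*Class (b).* Use only the factors $X_E=b_E^\top W$, with residual $Z$. Put $s=n^{-1/5}$ and $\vartheta=\varrho\,n^{2/5}$. The relevant betas are $1+U_i$, $i\le q$, where

$$dU_i=-\vartheta U_i\,dt+s\,dB_i,\qquad U_{i,0}=0 .$$

Again $N_i=B_i$ gives own shocks of size $s$. With $V=s^2/(2\vartheta)$, we have $|\operatorname{Cov}(U_{i,t},U_{i,t'})|\le Ve^{-\vartheta|t-t'|}$.

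*Class (c).* For each set $E$, take a Brownian motion $G_E$ and put $H_E=3\log n\cdot\exp(G_E/\log n)$. Use the factors $X_E=\int H_E^{-1}\,d(b_E^\top W)$, and let $\beta_E=H_E$ for $E\in S$. Then $Y=y^\top W+Z$.

#### Step 3: Verification of the assumptions

Let $\Omega_0$ be the event that all the processes $G$ and $B$ are bounded by $\log n$ on $[0,1]$. In case (b), this implies $|U_i|\le2s\log n$. In that case we also require $\vartheta\int|U_i|\,dt\le\varrho^2$ for all $i$. This integral has $L^{\log n}$ norm at most $\vartheta\sqrt{V\log n}\le\varrho$. Gaussian tail bounds and Markov's inequality give $\mathbb P(\Omega_0)\ge1-1/n$.

Assumption 1 follows from Itô's formula and $\Lambda\ge\varrho^3$. In case (a), each entry of $c$ is a polynomial of degree at most two in at most two of the $G$'s, with coefficients bounded by one. In case (b), $c$ is constant. In both cases $c_{SS}=I$. In case (c), $H_E/\log n$ and the volatility of $H_E$ both lie in $[1,9]$.

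For Assumption 2(i), let $E\notin S$ be a set. It has the same size as the members of the partition $S$, so it must split one of them. Vectors in the span of $b_1,\dots,b_q$ are constant on that member. The squared distance from $b_E$ to this span is therefore at least $q/(2r)$. Hence $d_E\ge q/(162\,r\log^2n)\ge1/\Lambda$ in all three cases. The additional factors in case (a) load on $W_0$, so they have $d_j\ge1$.

For Assumption 2(ii), note that each $X_E$ loads on $r/q\ge2$ coordinates of $W$. Every other factor loads on at most one. By uniqueness of the cover, any set $A\ne S$ of $q$ factors misses some coordinate $W_u$. On $\Omega_0$, the loading of $Y$ on $W_u$ is at least $\frac12\sqrt{q/r}$. Thus $R(A)\ge q/(4r)$. On the other hand, $R(S)\le rn^{-1/3}\log^2n=o(1/r)$.

Each model therefore belongs to the stated class.

#### Step 4: A reference law that does not depend on $S$

In case (c), the law of the data already has this property.

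*Case (a).* Draw the indices $l(i,k)$ independently and uniformly. This gives a mixture of models in the class.

Under the *reference law*, keep the factors and (A.8), but let all of $B_1,\dots,B_r$ be new independent Brownian motions. Then $\sum_iB_ib_i$ is a standard $r$-dimensional Brownian motion independent of the factors and of $Z$. The reference law is therefore free of $S$.

We compare the two laws with a soft-covering bound in the sense of Wyner (1975), applied to a superposition code of the kind studied by Joseph and Barron (2012). The second-moment calculation follows Reeves, Xu and Zadik (2019).

**Lemma A.5.** *Let $\zeta_{k,l}$, for $k\le L$ and $l\le N$, be independent $\mathcal N(0,\Gamma)$ vectors. Under $P$, let*

$$\eta=L^{-1/2}\sum_k\zeta_{k,l(k)}+\epsilon,$$

*where the $l(k)$ are uniform on $\{1,\dots,N\}$, $\epsilon\sim\mathcal N(0,I)$, and all these variables are independent. Under $Q$, let $\eta\sim\mathcal N(0,I+\Gamma)$ be independent of $\zeta$. Then the two laws of $(\zeta,\eta)$ satisfy*

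$$1+\chi^2(P,Q)\le\Big(1+\frac{\det(I+\Gamma)^{1/L}}N\Big)^L .$$

*Proof.* The left-hand side is the average, over two independent index sequences, of the $Q$-expectation of the product of their likelihood ratios. Suppose that the two sequences agree in a fraction $\pi$ of the positions.

Diagonalize $\Gamma$, and consider a coordinate with eigenvalue $\mu$. It contributes the factor $\int f_2(x,x)/f_1(x)\,dx$. Here $f_1$ is the $\mathcal N(0,1+\mu)$ density, and $f_2$ is the centered bivariate normal density with variances $1+\mu$ and covariance $\pi\mu$. This Gaussian integral equals

$$\Big(1-\frac{\pi\mu}{1+\mu}\Big)^{-1}.$$

Its logarithm is convex in $\pi$. It equals $0$ at $\pi=0$ and $\log(1+\mu)$ at $\pi=1$. The product over coordinates is therefore at most $\det(I+\Gamma)^\pi$. Since $L\pi$ is binomial with parameters $L$ and $1/N$, the claim follows. ∎

For an integrand $F$, write

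$$\zeta_i(F)=\sqrt n\,\Big(\int_{(j-1)/n}^{j/n}F\,d(b_i^\top W)\Big)_{j\le n}\in\mathbb R^n .$$

We replace the processes (A.7) with independent Brownian motions, one index $i$ at a time. At step $i$, condition on $W$, on $W_0$, and on all the processes $G$ and $B$ whose first index differs from $i$. The data are then a function of $(G_{i,k,l})_{k,l}$ and of

$$\eta=\zeta_i(sB_i)+\sqrt n\,\big(Z_{j/n}-Z_{(j-1)/n}\big)_{j\le n}.$$

Given $W$, the vectors $\zeta_i(sG_{i,k,l})$ are independent and $\mathcal N(0,\Gamma)$, for a matrix $\Gamma$ that depends on $W$. Under both laws, $\eta$ depends on the $G_{i,k,l}$ only through these vectors. Lemma A.5 therefore applies with $N=n^2$.

It remains to bound the determinant. Split a Brownian motion $G$ into $G_{\lfloor Lt\rfloor/L}$ and the remainder. Let $\Gamma_1$ and $\Gamma_2$ be the conditional covariance matrices of the corresponding parts of $\zeta_i(sG)$. Then $\Gamma\preceq2\Gamma_1+2\Gamma_2$ and $\operatorname{rank}\Gamma_1\le L$. By the Itô isometry and $ns^2=n^{2/3}$,

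$$\mathbb E\operatorname{tr}(2\Gamma_1)\le n^{2/3},\qquad \mathbb E\operatorname{tr}(2\Gamma_2)=n^{2/3}/L\le L/\varrho^2 .$$

By Markov's inequality, $\operatorname{tr}(2\Gamma_1)\le n$ and $\operatorname{tr}(2\Gamma_2)\le L$, except with probability at most $n^{-1/3}+\varrho^{-2}$. On that event,

$$\det(I+\Gamma)\le\det(I+2\Gamma_1)\,e^{\operatorname{tr}(2\Gamma_2)}\le(1+n)^Le^L,$$

and Lemma A.5 gives $\chi^2=O(L/n)$.

Summing over the steps, the total variation distance between the mixture and the reference law is at most

$$r\Big(n^{-1/3}+\varrho^{-2}+O\big(\sqrt{L/n}\big)\Big)=o(1).$$

*Case (b).* The reference law has $Y=y^\top W+Z$. Given $W$, the increments of $\sqrt n\,(Y-y^\top W)$ are $\mathcal N(0,I)$ under this law. Under the model they are $\mathcal N(0,I+\sum_{i\le q}\Gamma_i)$, where $\Gamma_i=\operatorname{Cov}(\zeta_i(U_i)\mid W)$. The Kullback–Leibler divergence is at most $\frac14\|\sum_i\Gamma_i\|_F^2$.

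Let $U_i'$ be an independent copy of $U_i$. Then $\mathbb E\|\Gamma_i\|_F^2=\mathbb E\big(\zeta_i(U_i)^\top\zeta_i(U_i')\big)^2$. Given $U_i$ and $U_i'$, the coordinates of these two vectors form independent Gaussian pairs. The Gaussian fourth-moment formula yields

$$
\mathbb E\|\Gamma_i\|_F^2\le n^2\Big\{\mathbb E\Big(\int U_iU_i'\,dt\Big)^2+\frac{2V^2}n\Big\}\le n^2V^2\Big(\frac1\vartheta+\frac2n\Big)\le\varrho^{-3}.
$$

By Pinsker's inequality, the total variation distance is at most $q\varrho^{-3/2}=o(1)$.

#### Step 5: The reduction

Each reference law is specified by the family of sets alone. Riemann sums on a grid of sufficiently small inverse-polynomial mesh approximate all $O(n^4)$ increments to within $n^{-\kappa-5}$, with probability $1-o(1)$. This remains true when the Gaussian draws are generated to sufficiently high inverse-polynomial accuracy.

Outside an event of probability $o(1)$, each increment is conditionally Gaussian with variance at least $n^{-2}$. It therefore lies within $n^{-\kappa-5}$ of a rounding boundary with probability $O(n^{-5})$. Hence the rounded data can be simulated, with total variation error $o(1)$, in time $n^{C_\kappa}$, where $C_\kappa$ depends only on $\kappa$.

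Now run an algorithm that succeeds on the class, using the simulated data. By Steps 3 and 4, it returns the cover with probability at least $1/2-o(1)$. Its answer can be checked, and the experiment can be repeated.

*Part (i).* Take $q=M$. Then $r\le8M^2$, and there are at most $8M$ sets. If $n$ is a sufficiently large fixed power of $M$, the conditions of Step 1 hold with $\Lambda=n^\varepsilon$. A polynomial-time selection algorithm would then find the satisfying assignment in polynomial time. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Part (ii).* Fix $q$ and take $n=q\,8^{\lceil M/q\rceil}$. Then $r=O(\log n)$, so the conditions of Step 1 hold with $\Lambda=(\log n)^7$ for large $M$. A selection algorithm with running time $O(n^{\alpha q})$ would find the assignment in time

$$O\big(2^{3M(\alpha+C_\kappa/q)}\big).$$

For $\alpha=\delta/8$ and $q\ge q_*=8C_\kappa/\delta$, this contradicts the hypothesis.

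For the final claim, build the covering problem with $q_0$ groups. Use the factors $b_E^\top W$, with constant unit betas on the cover. Append $q-q_0$ independent Brownian factors with betas $2\log n+B_i$. These betas have own shocks of size one, and they are at least $\log n$ on $\Omega_0$.

A wrong set of $q$ factors either omits an appended factor or misses a coordinate of $W$. As in Step 3, the model therefore lies in $\mathcal P(\Lambda,q,q_0,1)$. Its law does not depend on the cover, so the preceding argument applies with $q_0$ in place of $q$. ∎
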